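# A Convergent Matrix Splitting Algorithm for Sufficient Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pivoting and interior point methods solve the linear complementarity problem whenever its matrix is sufficient, a class that contains all positive semi-definite matrices and all P-matrices. Matrix splitting methods have been known to converge only under stronger hypotheses, such as the monotonicity required by Tseng's asymmetric projection algorithm. We show that a projected Gauss-Seidel sweep, followed by under-relaxation with geometrically graded weights, solves every solvable problem with a sufficient matrix and box constraints. The stepsize and the weights are constant and need only be small enough, depending on the matrix alone. Convergence is linear from every starting point. For P-matrices, and more generally for adequate matrices, the classical projection algorithm with a graded diagonal scaling already converges. Conversely, a stability property of the Gauss-Seidel method, required under every ordering of the variables, characterizes the sufficient matrices. The weights are exponentially spread, and we show that some P-matrices make this unavoidable for the method.

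KEY WORDS: linear complementarity, matrix splitting, sufficient matrix, P-matrix, projection algorithm, under-relaxation.

## 1. Introduction

Let $X=X_1\times\dots\times X_n$ be a box, that is, a product of nonempty closed intervals, bounded or not. Let $f(x)=Qx+q$, where $Q$ is an $n\times n$ matrix and $q\in\Re^n$. We study the problem

$$\text{Find } x^*\in X \text{ such that}\quad \langle f(x^*),x-x^*\rangle\ge 0,\quad\forall\,x\in X. \qquad \mathrm{VI}(X,f)$$

When $X$ is the non-negative orthant, this is the linear complementarity problem [CPS92].

Write $u\circ v$ for the vector with entries $u_iv_i$. Our hypothesis on the data is the following one, introduced in [CPV89].

**Assumption A:** The matrix $Q$ is *sufficient*, that is, for every $u\in\Re^n$:

(a) $u\circ Qu\le 0$ implies $u\circ Qu=0$.

(b) $u\circ Q^Tu\le 0$ implies $u\circ Q^Tu=0$.

[Positive semi-definite matrices, symmetric or not, are sufficient. So are P-matrices, whose principal minors are all positive. A P-matrix may have eigenvalues with negative real part, so $f$ may be far from monotone.]

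Fix a scalar $\gamma>0$ and weights $\theta_1,\dots,\theta_n\in(0,1]$, and let $[\cdot]_i^+$ be the projection onto $X_i$.

**Relaxed Gauss-Seidel (RGS) Algorithm**

Iter. 0 Choose $x^0\in X$.

Iter. r+1 For $i=1,\dots,n$, in this order, compute

$$y_i^r=\Big[\,x_i^r-\Big(\sum_{j<i}Q_{ij}y_j^r+\sum_{j\ge i}Q_{ij}x_j^r+q_i\Big)\Big/\gamma\,\Big]_i^+ . \tag{1.1}$$

Then set

$$x_i^{r+1}=(1-\theta_i)x_i^r+\theta_iy_i^r,\qquad i=1,\dots,n. \tag{1.2}$$

Let $Q=S+U$, with $S$ strictly lower triangular and $U$ upper triangular. The sweep (1.1) is one step of the asymmetric projection algorithm of [Tse89] with the matrix $D=\gamma I+S$. Under-relaxation of such a sweep by a single weight goes back to Mangasarian [Man77]. We shall instead use the *graded weights*

$$\theta_i=\varepsilon^{2(n+1-i)},\qquad i=1,\dots,n, \tag{1.3}$$

where $\varepsilon\in(0,1]$ is small.

Sufficient matrices are the natural domain of the criss-cross pivoting method [HRT93] and of interior point methods [KMNY91], [Väl96a], [MVV26]. The theory of matrix splitting has covered less. It treats symmetric matrices [Man77], [LuT91], H-matrices with positive diagonal [Pan82], [Bai10], and, since the work of Tseng [Tse89], [Tse95], all positive semi-definite matrices. [Surveys are given in [CPS92, Chapter 5] and [KSD26].] Splitting results for P-matrices, such as those in [KDD23], impose further conditions on the splitting. Other iterative methods apply to P-matrices [AlL22], or to sufficient matrices through an associated nonconvex quadratic program [CPV89], but they work on a reformulated problem and use $Q^T$. To our knowledge, no explicit splitting iteration was known to converge for all P-matrices.

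We prove three results.

1. Under Assumption A, if $\gamma$ is large and $\varepsilon$ is then small, both depending on $Q$ only, the RGS algorithm converges linearly whenever $\mathrm{VI}(X,f)$ has a solution (Proposition 6).
2. For adequate matrices, which include the P-matrices, the same holds for the classical projection algorithm with the stepsizes (1.3) (Proposition 7).
3. Assumption A is equivalent to a uniform bound on the growth of the scaled steps under all orderings of the variables (Proposition 8).

These results concern convergence, not efficiency. The weights are very small, and we claim no polynomial bound on the number of iterations. Proposition 9 shows that the RGS algorithm needs exponentially spread weights on some P-matrices.

The idea of grading a diagonal scaling is due to Fisher and Fuller [FiF58] (also see [Bal70]), who used it to stabilize a single matrix with nonzero leading principal minors. Least-index pivoting rules [Mur74], [HRT93] impose a similar hierarchy. Here the iteration switches among many matrices, which may be singular, so an eigenvalue argument is not enough. The co-coercivity that allows [Tse89] to apply Gabay's theorem [Gab83] is also unavailable. We show instead that each coordinate of the scaled residual stays close to one of finitely many affine functions, and that these functions all decrease together while that coordinate is appreciably positive.

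In §2 we turn this observation into a general convergence result, and in §3 we identify the matrices to which it applies. The RGS algorithm is treated in §4 and the projection algorithm in §5. The converse results are in §6.

Throughout, $\|\cdot\|$ is the maximum norm and $\|\cdot\|_2$ the Euclidean norm, with the induced norms for matrices. The $k$-th coordinate vector is $e_k$, and $a_+=\max\{a,0\}$, $a_-=\max\{-a,0\}$. We put

$$\Lambda=\operatorname{diag}(\varepsilon^n,\varepsilon^{n-1},\dots,\varepsilon),$$

so that the weights (1.3) form the diagonal of $\Lambda^2$.

For $\sigma\ge1$, we call a vector $p$ *$\sigma$-balanced* if $\sum_i(p_i)_-\le\sigma\sum_i(p_i)_+$, or equivalently $\sum_i\max\{\sigma p_i,p_i\}\ge0$. The second form shows that increasing the entries of $p$ preserves this property, and that

$$p \text{ is }\sigma\text{-balanced},\quad p\le b-a,\quad a\ge 0,\quad b\ge0\quad\Longrightarrow\quad\sum_ia_i\le\sigma\sum_ib_i. \tag{1.4}$$

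Väliaho [Väl96a] proved that every sufficient matrix is a $P_*$-matrix. Applied to $Q$ and $Q^T$, his theorem states that under Assumption A there is a $\sigma\ge1$ such that

$$u\circ Qu\ \text{ and }\ u\circ Q^Tu\ \text{ are }\sigma\text{-balanced},\qquad\forall\,u\in\Re^n. \tag{1.5}$$

## 2. Nearly Separable Iterations

Let $g:\Re^n\to\Re^n$, and consider the iteration

$$z^{r+1}=z^r-g^r,\qquad g^r=g(z^r),\qquad r=0,1,2,\dots \tag{2.1}$$

Let $m\ge1$ be an integer, let $\sigma\ge1$, and let $M,\alpha_0,\delta$ be positive scalars with

$$\eta:=10m\delta\le\frac1{144\,\sigma n}. \tag{2.2}$$

**Assumption B:**

(a) The function $g$ is Lipschitz continuous with constant $M$. For all $z$ and $k$, the number $g_k(z-g(z))$ is within $\delta\|g(z)\|$ of the segment joining $0$ and $g_k(z)$.

(b) For each $k$ there is a family $\mathcal L_k$ of at most $m$ affine functions, each of the form

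$$\ell(z)=\alpha\langle p,z\rangle+\beta,\qquad \sum_i|(p-e_k)_i|\le\delta,\qquad \alpha=0\ \text{ or }\ \alpha\ge\alpha_0,$$

such that for every $z$ some $\ell\in\mathcal L_k$ satisfies $|g_k(z)-\ell(z)|\le\delta\|g(z)\|$. We say that this $\ell$ is *active* at $z$.

(c) For every $z$ and every zero $z^*$ of $g$, there are vectors $w,v$ and scalars $c_i\in[1/2,1]$ such that $w\circ v$ is $\sigma$-balanced and

$$\|w-(z-z^*)\|\le M\|g(z)\|,\qquad |v_i-c_ig_i(z)|\le\delta\|g(z)\|,\quad\forall\,i.$$

Part (a) allows the residual to grow slightly at every step. The key fact is that this growth cannot accumulate.

**Proposition 1** Under Assumption B, for all $r\ge s$ and all $k$, the number $g_k^r$ is within $\eta\|g^s\|$ of the segment joining $0$ and $g_k^s$. In particular, $\|g^r\|\le2\|g^s\|$.

**Proof:** We may take $s=0$. Let $H=\|g^0\|$, $\omega=2\delta H$ and $a_t=g_k^t$. We use induction on $r$, the case $r=0$ being trivial. Thus let $r\ge1$ and suppose that $\|g^t\|\le2H$ for $t<r$. We prove $a_r\le(a_0)_++\eta H$. The lower bound follows by reversing all signs.

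By Assumption B(a),

$$a_{t+1}\le(a_t)_++\omega,\qquad\forall\,t<r. \tag{2.3}$$

Let $t_0$ be the largest $t<r$ with $a_t\le(a_0)_++\omega$. Then $a_{t_0+1}\le(a_0)_++2\omega$.

For $t_0<t<r$ we have $a_t>\omega$. Hence $\langle p,g^t\rangle\ge a_t-\delta\|g^t\|\ge0$ for the vector $p$ of any member of $\mathcal L_k$. It follows that every member of $\mathcal L_k$, active or not, is nonincreasing along $z^{t_0+1},\dots,z^r$.

For each $t$ with $t_0<t<r$, choose a member $\ell_t$ active at $z^t$, and let $t'$ be the last index below $r$ for which the same member is chosen. Then

$$a_{t'}\le\ell_t(z^{t'})+\omega\le\ell_t(z^t)+\omega\le a_t+2\omega,$$

so that $a_{t'+1}\le a_t+3\omega$ by (2.3).

Start at $t=t_0+1$ and repeatedly replace $t$ by $t'+1$ until $r$ is reached. No member is used twice, so there are at most $m$ replacements. Therefore

$$a_r\le(a_0)_++(3m+2)\omega\le(a_0)_++\eta H.$$

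Q.E.D.

**Proposition 2** Suppose that Assumption B holds, and let $N=m(1+8/\alpha_0)$.

(a) If $g$ has a zero $z^*$, then $\{z^r\}$ converges to a zero $z^\infty$ of $g$, with $\|z^r-z^\infty\|=O(2^{-r/N})$. Moreover,

$$\sum_{r\ge0}\|g^r\|\le C\|z^0-z^*\|,\qquad \|g^r\|\le\frac{2C\|z^0-z^*\|}{r+1},$$

where $C$ depends on $n,m,\sigma,M,\alpha_0$ only.

(b) If $g$ has no zero, then for some $k$ the numbers $g_k^r$ eventually have one sign and are bounded away from zero.

**Proof:** We divide the iterations into phases. Let $r_0=0$ and $H_j=\|g^{r_j}\|$, and let $r_{j+1}$ be the first $r>r_j$ with $\|g^r\|\le H_j/2$. Phase $j$ consists of the indices $r_j\le r<r_{j+1}$, and its length $N_j$ may be infinite. [If $H_j=0$, the sequence is constant from $r_j$ on, and we form only the phases before $j$.] Throughout phase $j$ we have $H_j/2<\|g^r\|\le2H_j$.

Fix a phase $j$ and an index $r$ in it, and write $s=r_j$, $H=H_j$. Choose $k$ and a sign $\xi$ with $\xi g_k^r=\|g^r\|$. Proposition 1, applied from $t$ to $r$, gives

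$$\xi g_k^t\ge H/2-2\eta H\ge2H/5,\qquad s\le t\le r. \tag{2.4}$$

*Most phases are short.* Call phase $j$ *exceptional* if some member of $\mathcal L_1\cup\dots\cup\mathcal L_n$ has $\alpha=0$ and $|\beta|\in[H_j/3,3H_j]$. Since $H_{j+1}\le H_j/2$, each member accounts for at most four exceptional phases. Hence there are at most $4mn$ of them.

Suppose that phase $j$ is not exceptional. If $\ell\in\mathcal L_k$ is active at $z^t$ with $s\le t\le r$, then (2.4) gives $\xi\ell(z^t)\in[H/3,3H]$. Thus $\ell$ has $\alpha\ge\alpha_0$. By (2.4) again, $\xi\ell$ falls by at least $\alpha_0(2H/5-2\delta H)\ge\alpha_0H/3$ at every step from $s$ to $r$. So $\ell$ is active at no more than $1+8/\alpha_0$ of these indices. Summing over $\mathcal L_k$ gives $r-s+1\le N$, and therefore $N_j\le N$.

Consequently, if no phase is infinite, then $\|g^r\|=O(2^{-r/N})$. In that case $\{z^r\}$ converges at this rate, and its limit is a zero of $g$ by continuity. If a phase is infinite, then the same pair $(k,\xi)$ occurs for infinitely many $r$, and (2.4) holds for all $t\ge s$. This proves (b).

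*A zero makes every phase finite.* Let $g(z^*)=0$ and $d_j=\|z^{r_j}-z^*\|$. Let phase $j$ be arbitrary, and put $\tau=r-s$.

Fix $i$ and $t\in[s,r]$, and write $a=g_i^t$, $b=g_i^r$. By Proposition 1 there is a $b'$ between $0$ and $a$ with $|b-b'|\le2\eta H$. Hence

$$ab-b^2=b'(a-b')+(b-b')(a-b'-b)\ge-8\eta H^2.$$

Take $w,v$ from Assumption B(c) at $z=z^r$. Then $\|v\|\le3H$, and

$$g_i^tv_i\ge c_ig_i^tg_i^r-4\delta H^2\ge(g_i^r)^2/2-9\eta H^2.$$

Since $z^r=z^s-(g^s+\dots+g^{r-1})$, it follows that

$$w_iv_i\le3H(d_j+2MH)+9\tau\eta H^2-\tau(g_i^r)^2/2,\qquad\forall\,i.$$

Apply (1.4), using $\|g^r\|>H/2$ and (2.2). This yields

$$\tau H^2/8\le3\sigma nH(d_j+2MH)+\tau H^2/16,$$

that is, $\tau H\le48\sigma n(d_j+2MH)$. Because $H\le Md_j$, we obtain

$$N_jH_j\le C_1d_j,\qquad C_1=M+48\sigma n(1+2M^2). \tag{2.5}$$

Thus every phase is finite, and the convergence assertion in (a) follows.

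*The uniform bounds.* Let $P_j=d_0+2\sum_{i<j}N_iH_i$, so that $d_j\le P_j$. The phases that are not exceptional add at most $4NH_0\le4NMd_0$ to this quantity in total. By (2.5), each exceptional phase multiplies it by at most $1+2C_1$. Hence

$$\sum_{r\ge0}\|g^r\|\le\sup_jP_j\le(1+2C_1)^{4mn}(1+4NM)\,d_0.$$

Finally, Proposition 1 gives $(r+1)\|g^r\|\le2\sum_{t\le r}\|g^t\|$. Q.E.D.

## 3. Graded Scaling of Admissible Matrices

Call an $n\times n$ matrix $R$ *admissible* if there is an upper triangular matrix $V$ with unit diagonal such that $VR$ is lower triangular and each row of $VR$ either vanishes or has a positive diagonal entry. An admissible matrix may be singular. The following test will be convenient.

**Proposition 3** A matrix $R$ is admissible if the following two conditions hold for every $k$.

(a) If $u_i=0$ for $i<k$, $(Ru)_i=0$ for $i>k$, and $u_k(Ru)_k\le0$, then $(Ru)_k=0$.

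(b) If $v_i=0$ for $i<k$ and $(R^Tv)_i=0$ for $i\ge k$, then $R^Tv=0$.

**Proof:** Fix $k$. By (a), the linear functional $u\mapsto(Ru)_k$ vanishes wherever $u_1,\dots,u_k$ and $(Ru)_{k+1},\dots,(Ru)_n$ all vanish, so it is a linear combination of them. Thus there is a vector $v$ with

$$v_i=0\ \ (i<k),\qquad v_k=1,\qquad(R^Tv)_i=0\ \ (i>k).$$

We take $v^T$ as row $k$ of $V$. Let $a=(R^Tv)_k$. If $a=0$, then $R^Tv=0$ by (b). It remains to exclude $a<0$.

There is a vector $u$ with $u_i=0$ for $i<k$, $u_k=1$, and $(Ru)_i=0$ for $i>k$. This is clear if $k=n$. If it failed for $k<n$, the functional $u_k$ would be a linear combination of $u_1,\dots,u_{k-1}$ and $(Ru)_{k+1},\dots,(Ru)_n$. That would give a vector $v'$, vanishing for $i\le k$, with $(R^Tv')_k=1$ and $(R^Tv')_i=0$ for $i>k$, contrary to (b) for $k+1$.

For this $u$ we have $(Ru)_k=\langle v,Ru\rangle=\langle R^Tv,u\rangle=a$. Hence (a) excludes $a<0$. Q.E.D.

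Grading turns an admissible matrix into affine functions of the kind required by Assumption B(b).

**Proposition 4** Let $R$ be admissible. There is a constant $K$, depending on $R$ only, with the following property. For every $\varepsilon\in(0,1]$, $c\in\Re^n$ and $k$, the function $\hat g(z)=\Lambda(R\Lambda z+c)$ satisfies

$$|\hat g_k(z)-\alpha\langle p,z\rangle-\beta|\le K\varepsilon\|\hat g(z)\|,\qquad\forall\,z,$$

for some $\alpha\ge0$, $\beta$ and $p$ with $\sum_i|(p-e_k)_i|\le K\varepsilon$. The scalar $\alpha$ does not depend on $c$.

**Proof:** Let $W=VR$, with $V$ as in the definition. Row $k$ of the identity $\Lambda V\Lambda^{-1}\hat g(z)=\Lambda W\Lambda z+\Lambda Vc$ reads

$$\hat g_k(z)+\sum_{i>k}\varepsilon^{i-k}V_{ki}\,\hat g_i(z)=\Lambda_{kk}^2\sum_{j\le k}\varepsilon^{k-j}W_{kj}z_j+\beta,$$

where $\beta=(\Lambda Vc)_k$. If row $k$ of $W$ vanishes, take $\alpha=0$ and $p=e_k$. Otherwise take $\alpha=\Lambda_{kk}^2W_{kk}>0$ and

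$$p=e_k+\sum_{j<k}\varepsilon^{k-j}(W_{kj}/W_{kk})\,e_j.$$

Every term with $i>k$ or $j<k$ carries a positive power of $\varepsilon$, which gives both bounds. Q.E.D.

## 4. Application to Sufficient Matrices

For $x\in\Re^n$, let $y(x)$ be the result of the sweep (1.1) started from $x$, and let $h(x)=x-y(x)$. The function $h$ is continuous, and its zeros are exactly the solutions of $\mathrm{VI}(X,f)$. With the weights (1.3), the RGS iteration is

$$x^{r+1}=x^r-\Lambda^2h(x^r).$$

The expression in parentheses in (1.1) equals

$$f_i(x)-(Sh)_i=f_i(y)+(Uh)_i, \tag{4.1}$$

where $y=y(x)$ and $h=h(x)$. Let $E$ be the diagonal matrix with $E_{ii}=1$ if $y_i$ is interior to $X_i$ and $E_{ii}=0$ otherwise. In the first case $\gamma h_i+(Sh)_i=f_i(x)$. In the second, $h_i$ is $x_i$ minus an endpoint of $X_i$. Hence at each point $h$ agrees with one of at most $3^n$ affine functions $R_Ex+c$, where

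$$R_E=(\gamma I+ES)^{-1}\big(EQ+\gamma(I-E)\big). \tag{4.2}$$

**Proposition 5** If (1.5) holds and $\gamma>\sigma\|U\|_2$, then $R_E$ is admissible for every diagonal matrix $E$ with entries in $\{0,1\}$.

**Proof:** We verify the two conditions of Proposition 3.

Let $u$ satisfy the hypotheses of condition (a), and put $b=R_Eu$ and $w=u-b$. From (4.2),

$$(I-E)w=0,\qquad EQw=E(\gamma I-U)b.$$

Hence $w\circ Qw=(u-b)\circ(\gamma I-U)b$.

Since $U$ is upper triangular and $b_i=0$ for $i>k$, the vector $(\gamma I-U)b$ vanishes beyond position $k$. Its $k$-th entry is $(\gamma-Q_{kk})b_k$, and $\gamma>Q_{kk}$. The hypotheses on $u$ therefore give $u\circ(\gamma I-U)b\le0$. It follows that

$$w_i(Qw)_i\le|b_i(Ub)_i|-\gamma b_i^2,\qquad\forall\,i.$$

By (1.4) and (1.5), $\gamma\|b\|_2^2\le\sigma\|U\|_2\|b\|_2^2$. Thus $b=0$.

Now let $v$ satisfy the hypotheses of condition (b). Define $s$ by $\gamma s+S^TEs=v$, and put $w=Es$ and $b=R_E^Tv$. Then

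$$b=Q^Tw+\gamma(s-w)=v-(\gamma I-U^T)w.$$

Since $w\circ(s-w)=0$, we have $w\circ Q^Tw=w\circ b$, and this vanishes in the positions $i\ge k$.

Let $w'$ be obtained from $w$ by setting those positions to zero. Because $U^T$ is lower triangular and $v_i=0$ for $i<k$,

$$b_i=(U^Tw')_i-\gamma w_i',\qquad\forall\,i<k. \tag{4.3}$$

Hence $w_i(Q^Tw)_i\le|w_i'(U^Tw')_i|-\gamma(w_i')^2$ for all $i$. As before, (1.4) and (1.5) give $w'=0$. Then (4.3) gives $b=0$. Q.E.D.

We can now prove the main result.

**Proposition 6** Let $Q$ satisfy Assumption A, let $\sigma$ be as in (1.5), and let $\gamma>0$ satisfy $\gamma\ge2\sigma\|U\|_2$. There is an $\varepsilon_0>0$, depending on $Q$ and $\gamma$ only, such that for each $\varepsilon\in(0,\varepsilon_0]$ the RGS algorithm with the weights (1.3) has the following properties, for every box $X$, every $q$ and every $x^0\in X$.

(a) If $\mathrm{VI}(X,f)$ has a solution $x^*$, then $\{x^r\}$ converges to a solution $x^\infty$, with $\|x^r-x^\infty\|=O(\rho^r)$. Moreover,

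$$\sum_{r\ge0}\|x^{r+1}-x^r\|\le C\|x^0-x^*\|,\qquad\|x^r-y^r\|\le\frac{C\|x^0-x^*\|}{r+1}.$$

Here $\rho<1$ and $C$ depend on $Q,\gamma,\varepsilon$ only. [The constant in $O(\rho^r)$ may also depend on $X$, $q$ and $x^0$.]

(b) If $\mathrm{VI}(X,f)$ has no solution, then some coordinate of $x^r$ eventually moves in one direction, by at least a fixed positive amount at each iteration.

(c) In either case, $\|\Lambda^{-1}(x^{r+1}-x^r)\|\le2\|\Lambda^{-1}(x^1-x^0)\|$ for all $r$.

**Proof:** Put $z=\Lambda^{-1}x$ and $g(z)=\Lambda h(\Lambda z)$. The algorithm then takes the form (2.1). We verify Assumption B with

$$m=3^n,\qquad M=\varepsilon^{-2n},\qquad\delta=K\varepsilon,$$

where $K\ge1$ is at least $\|U\|/\gamma$, at least every $\|R_E\|$, and at least the constant of Proposition 4 for every $R_E$. Condition (2.2) holds for

$$\varepsilon\le\varepsilon_0=(1440\,\sigma n3^nK)^{-1}.$$

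[Taking the least $\sigma$ in (1.5) makes $\varepsilon_0$ a function of $Q$ and $\gamma$.]

The function $g$ is continuous and piecewise affine, and its linear parts satisfy $\|\Lambda R_E\Lambda\|\le\delta$. So $g$ is Lipschitz continuous with constant $\delta\le M$, which gives B(a).

Propositions 4 and 5, applied to each affine piece, give B(b). We take for $\alpha_0$ a positive lower bound on the nonzero values of $\alpha$ over all $E$ and $k$. It does not depend on $X$ or $q$.

For B(c), let $x^*=\Lambda z^*$ be a solution, and write $y=y(x)$, $h=h(x)$, $u=y-x^*$. By (4.1) and the characterization of the projection onto $X_i$,

$$u_i\big(\gamma h_i-(Uh)_i-f_i(y)\big)\ge0,\qquad\forall\,i.$$

Since $X$ is a box, we also have $u_if_i(x^*)\ge0$ for all $i$. Adding these inequalities gives $u\circ Qu\le u\circ(\gamma I-U)h$, so the right-hand side is $\sigma$-balanced. Set

$$w=\Lambda^{-1}u=z-z^*-\Lambda^{-2}g(z),\qquad v=\Lambda(\gamma I-U)h/\gamma.$$

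Then $w\circ v$ is $\sigma$-balanced and $\|w-(z-z^*)\|\le M\|g(z)\|$. Furthermore,

$$v_i=(1-Q_{ii}/\gamma)\,g_i(z)-\sum_{j>i}\varepsilon^{j-i}(Q_{ij}/\gamma)\,g_j(z).$$

Assumption A with $u=e_i$ gives $Q_{ii}\ge0$, while $Q_{ii}\le\|U\|_2\le\gamma/2$. The sum is at most $\delta\|g(z)\|$ in absolute value. This proves B(c).

Since $x^r-x^{r+1}=\Lambda g^r$ and $x^r-y^r=\Lambda^{-1}g^r$, the three assertions follow from Propositions 1 and 2. Q.E.D.

No nondegeneracy is assumed here, and the solution set may be unbounded.

## 5. The Projection Algorithm for P-Matrices

A matrix $Q$ is *adequate* ([Ing66], [CPS92, §3.4]) if $u\circ Qu\le0$ implies $Qu=0$, and $u\circ Q^Tu\le0$ implies $Q^Tu=0$. Adequate matrices are sufficient, and they include all P-matrices. For them the sweep can be replaced by the fully parallel iteration

$$x_i^{r+1}=\big[\,x_i^r-\theta_if_i(x^r)\,\big]_i^+,\qquad i=1,\dots,n. \tag{5.1}$$

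With the stepsizes (1.3), this is the classical projection algorithm with the diagonal matrix $D=\Lambda^{-2}$.

**Proposition 7** Let $Q$ be adequate. For all sufficiently small $\varepsilon$, depending on $Q$ only, the iteration (5.1) with the stepsizes (1.3) has properties (a)-(c) of Proposition 6, with $y^r=x^{r+1}$ and with $\rho,C$ depending on $Q,\varepsilon$ only.

**Proof:** Let $y(x)$ now denote the right-hand side of (5.1). Put $h(x)=\Lambda^{-2}(x-y(x))$, $z=\Lambda^{-1}x$ and $g(z)=\Lambda h(\Lambda z)$, so that (5.1) becomes (2.1). We verify Assumption B with $m=3^n$, $M=1$ and $\delta=K\varepsilon$, where $K\ge\|Q\|$ is large enough in terms of $Q$. Condition (2.2) holds for small $\varepsilon$, and $\|\Lambda Q\Lambda\|\le\delta$.

Define $E$ as in §4. On each affine piece,

$$Gh(x)=Rx+c,\qquad R=EQ+I-E,\qquad G=E+(I-E)\Lambda^2.$$

We first show that $R$ is admissible. A vector $u$ as in Proposition 3(a) satisfies $u\circ Ru\le0$. This forces $(I-E)u=0$ and $u\circ Qu\le0$. Hence $Qu=0$ and $Ru=0$.

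For $v$ as in Proposition 3(b), put $w=Ev$. Then $R^Tv=Q^Tw+v-w$, and $w\circ Q^Tw=w\circ R^Tv=0$. Hence $Q^Tw=0$ and $R^Tv=v-w$. This vector vanishes for $i<k$, and by hypothesis also for $i\ge k$. Thus $R$ is admissible.

If $E_{kk}=0$, then $g_k(z)=z_k+\text{const}$ on the piece, and we put this function in $\mathcal L_k$. If $E_{kk}=1$, we apply Proposition 4 to $\hat g(z)=\Lambda(R\Lambda z+c)$. On the piece we have $\hat g=Gg$, so that $\hat g_k=g_k$ and $\|\hat g\|\le\|g\|$. This gives B(b).

Each row of a linear part of $g$ is a row of $I$ or of $\Lambda Q\Lambda$, so $g$ has Lipschitz constant at most $1$. For fixed $x$, the scalar map $t\mapsto[t-\theta_kf_k(x)]_k^+$ is nondecreasing and nonexpansive. Its second step from $x_k$ therefore lies between zero and its first step. Replacing $f_k(x)$ by $f_k(y(x))$ in the second step changes the scaled residual by at most $|(\Lambda Q\Lambda g(z))_k|\le\delta\|g(z)\|$. This gives B(a).

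Finally, let $x^*$ be a solution and $u=y(x)-x^*$. The projection inequality gives $u\circ(h-f(x))\ge0$, and $f(x)=f(y)+Q\Lambda^2h$. As in §4, we get $u\circ Qu\le u\circ(h-Q\Lambda^2h)$. Thus B(c) holds with $c_i=1$ and

$$w=z-z^*-g(z),\qquad v=g(z)-\Lambda Q\Lambda g(z).$$

Propositions 1 and 2 now apply. Q.E.D.

A matrix is a P-matrix if and only if its linear complementarity problem has exactly one solution for every $q$ [STW58]. Proposition 7 therefore gives an algorithmic description of this class: $Q$ is a P-matrix if and only if there are stepsizes $\theta_i>0$ such that, for every $q$, the iteration (5.1) on the orthant converges to a limit independent of $x^0$.

[Proposition 7 does not extend to all sufficient matrices. For $f(x)=(x_2,-x_1)$ and $X=\Re^2$, the iteration matrix of (5.1) has the eigenvalues $1\pm\sqrt{-\theta_1\theta_2}$, which lie outside the unit disc.]

## 6. Necessity of Sufficiency and of Unequal Weights

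The usual class beyond the sufficient matrices is that of $P_0$-matrices, whose principal minors are non-negative. Proposition 6 fails there. Take $f(x)=(x_2-1,\,0)$ on the non-negative orthant. The point $(0,1)$ is a solution. But from $x^0=0$ the RGS algorithm keeps $x_2^r=0$ and sends $x_1^r$ to infinity, for all parameters and both orderings.

Some matrices that are not sufficient may still give a convergent iteration. The stability property in Proposition 6(c), however, singles out Assumption A exactly.

**Proposition 8** An $n\times n$ matrix $Q$ is sufficient if and only if the following holds for every ordering of the variables. There are constants $\gamma>\max\{0,Q_{11},\dots,Q_{nn}\}$ and $C$ such that, for all sufficiently small $\varepsilon$, the RGS algorithm with the weights (1.3) satisfies

$$\|\Lambda^{-1}(x^{r+1}-x^r)\|\le C\|\Lambda^{-1}(x^1-x^0)\| \tag{6.1}$$

for all boxes $X$, all $q$, all $x^0\in X$ and all $r$.

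**Proof:** Reordering the variables preserves sufficiency, so the "only if" part is Proposition 6(c).

Suppose conversely that (6.1) holds. Fix a nonempty index set $J$, and take $X_i=\Re$ for $i\in J$ and $X_i=\{0\}$ otherwise. We use the subscript $J$ for principal submatrices. The scaled residuals obey $g^{r+1}=(I-B)g^r$, where

$$B=\Lambda_J(\gamma I+S_J)^{-1}Q_J\Lambda_J.$$

Any $g^0$ can be produced by a choice of $q$. Hence $\|(I-B)^r\|\le C$ for all $r$.

If $\det Q_J<0$, then $\det B<0$. So $B$ has a negative eigenvalue, and the powers of $I-B$ are unbounded. Thus $Q$ is a $P_0$-matrix.

Next suppose that $Q_J$ has nullity one, with right null vector $u$ and left null vector $v$. We claim that $u$ and $v$ have the same support. The right and left null vectors of $B$ are

$$\tilde u=\Lambda_J^{-1}u,\qquad\tilde v=\Lambda_J^{-1}(\gamma I+S_J^T)v=\Lambda_J^{-1}(\gamma I-U_J^T)v.$$

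The averages of the bounded powers of $I-B$ converge to the projection onto the kernel of $B$ along its range. This projection is $\tilde u\tilde v^T/\langle\tilde v,\tilde u\rangle$, and its norm is at most $C$. So the cosine of the angle between $\tilde u$ and $\tilde v$ stays away from zero as $\varepsilon\to0$.

The direction of $\tilde u$ tends to the coordinate axis of the first nonzero entry of $u$. The same is true of $\tilde v$ and $v$, since $\gamma I-U_J^T$ is lower triangular with nonzero diagonal. Thus $u$ and $v$ have their first nonzero entries in the same position. This holds under every ordering, which proves the claim.

It remains to deduce sufficiency from these two properties. [For related criteria see [Väl96b].] Both properties are invariant under transposition, so it is enough to prove Assumption A(a).

Suppose that $x\circ Qx\le0$ and $x\circ Qx\ne0$, and choose such an $x$ with minimal support $J$. Changing the signs of matching rows and columns preserves both properties. So we may restrict $x$ to $J$ and assume that $x>0$. Then $w=Q_Jx$ is non-positive and has nonempty support $J'$.

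Let $\Delta=\operatorname{diag}(-w_i/x_i)\ge0$, so that $(Q_J+\Delta)x=0$. Expanding the determinant in principal minors gives

$$0=\det(Q_J+\Delta)\ge\det Q_J\ge0.$$

Hence $Q_J$ is singular. Let $u$ be any nonzero null vector, with its sign chosen so that it has a positive entry. Take the largest $t$ with $x-tu\ge0$. The vector $x-tu$ has smaller support than $x$, and $Q_J(x-tu)=w$. By minimality it vanishes on $J'$, so $u_i>0$ for all $i\in J'$.

In particular, no nonzero null vector vanishes at an index of $J'$, so the nullity is one. Let $v$ be a left null vector. By the claim, $v_i\ne0$ on $J'$. The adjugate of $Q_J$ is a nonzero multiple of $uv^T$ and has a non-negative diagonal, so these $v_i$ all have the same sign. Therefore $\langle v,w\rangle\ne0$. This contradicts $\langle v,w\rangle=\langle Q_J^Tv,x\rangle=0$. Q.E.D.

The wide spread of the weights in (1.3) is not merely a product of our proof.

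**Proposition 9** Let $n\ge5$ be odd, let $X=\Re^n$, and let

$$f_i(x)=x_i+3x_{i+1}\quad(i<n),\qquad f_n(x)=x_n+3x_1.$$

Then $Q$ is a P-matrix. If the RGS algorithm, with some $\gamma>0$ and some weights $\theta_i\in(0,1]$, converges from every starting point, then

$$\frac{\max_i\theta_i}{\min_i\theta_i}\ge\frac{3^{n/10}}{n}.$$

**Proof:** The proper principal minors of $Q$ equal $1$, and $\det Q=1+3^n$. The only solution is $0$, so convergence forces every eigenvalue of the iteration matrix into the open unit disc.

Put $\tau_i=\gamma/\theta_i$. The equations for an eigenvector with eigenvalue $1+s$ are

$$(1+\tau_is)x_i=-3x_{i+1}\quad(i<n),\qquad(1+\tau_ns)x_n=-3(1+s/\theta_1)x_1.$$

They have a solution with $x_1=1$ whenever $s$ is a root of

$$\sum_{j=0}^na_js^j=\prod_{i=1}^n(1+\tau_is)+3^n(1+\tau_1s/\gamma).$$

Hence all these roots have negative real part. The Hurwitz matrix of such a polynomial with positive coefficients has only non-negative minors [Asn70]. In particular,

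$$a_1a_2\ge a_0a_3,\qquad a_2a_3\ge a_1a_4.$$

Let $\tau=\min_i\tau_i$, and let $\mu$ be the ratio to be estimated, so that $\max_i\tau_i=\mu\tau$. We have

$$a_0\ge3^n,\qquad 3^n\tau/\gamma\le a_1\le(n+3^n/\gamma)\mu\tau,\qquad\tau^j\le a_j\le(n\mu\tau)^j\quad(j\ge2).$$

The two inequalities therefore give

$$n^2(n+3^n/\gamma)\mu^3\ge3^n,\qquad n^5\mu^5\ge3^n/\gamma.$$

Use the first if $\gamma\ge3^{n/2}$ and the second otherwise. In both cases $\mu^5\ge3^{n/2}/n^5$. Q.E.D.

We do not know whether the relaxation step (1.2) can always be absorbed into the splitting, that is, whether every sufficient matrix admits a triangular $D$ for which the unrelaxed asymmetric projection algorithm converges. This is true for positive semi-definite matrices by [Tse89], and for adequate matrices by Proposition 7.
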